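# Minimax rates for non-parametric time series regression with discrete-valued response and contractive feedback

Claude

*Autonomous unpublished manuscript*

Consider an integer-valued time series with a conditional exponential family distribution. Its unobserved conditional mean lies in a compact interval and obeys $X_{t+1}=f(X_t,Y_t)$, where $f$ is an unknown contraction with Lipschitz constant $L$ and smoothness $s\ge1$ in its first argument. For families with a most dispersed member, including the Poisson, negative binomial and Bernoulli families, we determine the exponent of the minimax squared error under the stationary law. It is the classical $2s/(2s+1)$ exactly when the entropy $H$ of that member is at least $\log(1/L)$. Otherwise it is larger, and is given by an explicit formula. If $H>\log(1/L)$ and the response is not binary, the risk has exact order $n^{-2s/(2s+1)}$. This decides a conjecture of Wechsung and Neumann on nonparametric integer-valued GARCH models, which holds on one side of the threshold and fails on the other. For binary responses with $s=1$ and probabilities in $[\alpha,1-\alpha]$, we also find the exact order of the minimax uniform error, which contains $\log\log n$ in place of the usual $\log n$.

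AMS 2000 subject classifications: Primary 62M10, 62G08; secondary 62C20, 28A80.

Keywords and phrases: Discrete-valued time series, Exponential family, Observation-driven model, Minimax rate, Self-similar measure, Uniform consistency.

## 1. INTRODUCTION

Nonparametric regression is attractive for binary and count time series, since subject knowledge seldom dictates the form of their dynamics. Peng and Lu [11] study local linear likelihood fitting for such data. Their response follows an exponential family given a covariate that summarises the past, and this covariate is assumed to be β-mixing with a positive density. In their COVID-19 example, however, the covariate is a lagged count, handled as if it were continuous. This raises a basic question. When does a covariate built from discrete responses behave like a continuous one, and what are the optimal rates when it does not?

The standard summary of the past is an observation-driven recursion for the conditional mean (Fokianos, Rahbek and Tjøstheim [6], Davis and Liu [5]). Such a covariate need not be strongly mixing (Neumann [10]), its law can be singular, and it is unobserved when the recursion is unknown. For continuous-valued GARCH models, Meister and Kreiß [9] show that the usual regression rates are nearly attainable and nearly optimal. For Poisson responses and a contractive link, Wechsung and Neumann [16] obtain the squared error $O_p(n^{-2/3}\log^2n)$ and conjecture that this is nearly optimal. Lower bounds are difficult because the unknown function determines its own design. Huang [7] recently noted the same obstacle for covariates that are fixed functions of past counts.

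In this paper we show that, for contractive first-order recursions with bounded means, the answer depends on two rates. The responses supply information at a rate of at most $H$, the largest entropy in the family. The recursion forgets at a rate of at least $\log(1/L)$. For families with a most dispersed member, the exponent of Stone [14] is minimax if $H\ge\log(1/L)$, and estimation is polynomially faster otherwise. The lower bounds hold for all estimators. This needs an additional argument, since neighbouring links can have mutually singular stationary laws, so that one discontinuous function can fit them all perfectly.

Several tools come from elsewhere. The estimator combines the adaptive partitions of Birman and Solomyak [4] with the description length penalty of Barron and Cover [3]. The size of such partitions is related to $L^q$-spectra by Kesseböhmer and Niemann [8]. Our least favourable models rely on a theorem of Shmerkin [13], and on a Fourier argument adapted from Peres and Solomyak [12] and Bárány et al. [1]. The middle one of our three regimes corresponds to a phase transition for overlapping self-similar measures found by Barral and Feng [2].

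Section 2 sets out the model and the estimator. Section 3 contains the theorems and their proofs. Section 4 evaluates the rates for binary and Poisson responses, and Section 5 concludes.

## 2. TIME SERIES OBSERVATION-DRIVEN MODEL

We index an exponential family on the nonnegative integers by its mean,

$$p_x(y)=a(y)\exp(y\theta-\phi(\theta)),\qquad x=\phi'(\theta)\in\Lambda, \tag{1}$$

where $\Lambda$ is a compact interval. Let $\mathcal Y=\{y:a(y)>0\}$. The model is

$$Y_t\mid\text{past}\sim p_{X_t},\qquad X_{t+1}=f(X_t,Y_t), \tag{2}$$

and only $Y_1,\dots,Y_n$ are observed. We call $f$ the link and $X_t$ the state. Below, $c$ and $C$ denote positive constants that do not depend on $n$.

**Definition 2.1.** *Fix $s\ge1$ and $B,L,L'>0$ with $\varrho=L+L'<1$, and put $d=\lceil s\rceil-1$. The class $\mathbf F$ consists of all $f:\Lambda\times\mathcal Y\to\Lambda$ with*

$$|f(x,y)-f(x',y')|\le L|x-x'|+L'|y-y'|$$

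*and, if $s>1$, with $|\partial_x^df(x,y)-\partial_x^df(x',y)|\le B|x-x'|^{s-d}$. A link is interior if it satisfies these conditions with strictly smaller constants and takes values in a compact subset of the interior of $\Lambda$.*

The family (1) is stochastically increasing. Generate two processes with links $f,g\in\mathbf F$ from the same uniform variables by quantile transforms. Then, as in [5],

$$P(Y_t\ne Y_t')\le E|Y_t-Y_t'|=E|X_t-X_t'|\le\varrho E|X_{t-1}-X_{t-1}'|+\|f-g\|_\infty. \tag{3}$$

Hence (2) has a unique stationary solution, in which $X_t$ is a function of the past responses. Let $\Pi_f$ be the stationary law of $(X_t,Y_t)$. Following [16], the loss and the minimax risk are

$$\|g-f\|_f^2=\int(g-f)^2d\Pi_f,\qquad R_n=\inf_{\tilde f}\sup_{f\in\mathbf F}E_f\|\tilde f-f\|_f^2,$$

where $\tilde f$ ranges over all measurable estimators.

For $g\in\mathbf F$, define forecasts by $X^g_{t+1}=g(X_t^g,Y_t)$ from a fixed starting value. With $\Delta_t=X_t^g-X_t$ and $u_t=(g-f)(X_t,Y_t)$ we have $|\Delta_{t+1}-u_t|\le L|\Delta_t|$, so

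$$\frac14\sum_{t<n}u_t^2\le\sum_{t\le n}\Delta_t^2\le C\Big(1+\sum_{t<n}u_t^2\Big). \tag{4}$$

On $\mathbf F$, the loss is therefore equivalent to the long-run squared error of the forecasts.

A *cell* is a set $Q=I\times\{y\}$, where $I$ is obtained from $\Lambda$ by repeated halving. The number of halvings is its generation. We write $3Q=3I\times\{y\}$, where $3I$ is the concentric interval of length $3|I|$, and similarly $2Q$ and $5Q$.

The estimator fits local polynomials on cells. A *code* consists of a finite binary tree of cells with root $\Lambda\times\{y\}$ for each $y$ in a nonempty finite initial segment of $\mathcal Y$. Every node $I\times\{y\}$ carries the labels

$$\lfloor\partial_x^ig(x_I,y)/|I|^{s-i}\rfloor,\qquad 0\le i\le d,$$

of one and the same $g\in\mathbf F$, where $x_I$ is the midpoint of $I$. For each code, fix one $g\in\mathbf F$ that realises it, and let $\operatorname{size}(g)$ be the number of nodes of the code. For a large constant $A$, our estimator $\hat f$ minimises

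$$\sum_{t=1}^n(Y_t-X_t^g)^2+A\operatorname{size}(g) \tag{5}$$

over these representatives.

## 3. RATES OF CONVERGENCE

### 3.1 Assumptions

**A1** $a(0),a(1)>0$, and $\Lambda$ has positive length. Each $x\in\Lambda$ corresponds to an interior point of the natural parameter space, except that $x=0$, the point mass at zero, is allowed.

**A2** The data come from the stationary solution of (2) with $f\in\mathbf F$.

**A3** There is $x_*\in\Lambda$ such that $p_*=p_{x_*}$ maximises $\sum_yp_x(y)^q$ over $x\in\Lambda$ for every $0<q<1$.

**Remark 3.1.** *For the Bernoulli family, A3 holds with the point of $\Lambda$ nearest to $1/2$. For the Poisson family, and the negative binomial family of fixed size, it holds with $x_*=\max\Lambda$: here $p_*$ is a convolution of $p_x$ with another law, and $u\mapsto u^q$ is concave.*

*Writing (1) as a power series family in $e^\theta$, we see that A1 gives*

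$$p_x(y)+|\partial_xp_x(y)|\le Ce^{-cy}\qquad(x\in\Lambda). \tag{6}$$

*On a compact subset of $\Lambda\setminus\{0\}$ we also have $|\partial_x\log p_x(y)|\le C(1+y)$ and $\mathrm{KL}(p_x,p_{x'})\le C(x-x')^2$. Suppose $f,g\in\mathbf F$ take values in such a subset. Convexity of the divergence in the initial laws, the chain rule and (4) show that the laws of the data satisfy*

$$\mathrm{KL}(P_f^n,P_g^n)\le C(1+n\|f-g\|_f^2). \tag{7}$$

### 3.2 Theorems

Call a cell $Q=I\times\{y\}$ *heavy* for $f$ if $\Pi_f(Q)|I|^{2s}>1/n$, and let $N_n(f)$ be the number of heavy cells. By (6), heavy cells have $y\le C\log n$. They also have $|I|\ge n^{-1/2}$, so they belong to $O(\log n)$ generations. Our first two theorems show that $N_n(f)$ acts as the number of parameters of the model at $f$.

**Theorem 3.1.** *Under A1 and A2, there are constants $A$ and $C$, the same for all $f\in\mathbf F$, such that for $n\ge2$*

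$$E_f\|\hat f-f\|_f^2\le C\,\frac{N_n(f)+\log n}{n},\qquad N_n(f)\le Cn^{1/(2s+1)}.$$

*Proof.* The following lemma takes the place of a mixing inequality.

**Lemma 3.1.** *There is $\eta_0>0$ such that, for $f,g\in\mathbf F$, $0<\eta\le\eta_0$ and $k\ge1$,*

$$E_f\exp\Big(-\eta\sum_{t\le k}u_t^2\Big)\le\exp(-\eta k\|g-f\|_f^2/4).$$

To prove it, put $U=1-\exp(-\eta(g-f)^2)$ and

$$Tv(x)=\sum_yp_x(y)v(f(x,y)),\qquad Dv(x)=\sum_yp_x(y)U(x,y)v(f(x,y)).$$

By (3), $\operatorname{Lip}(Tv)\le\varrho\operatorname{Lip}(v)$. By (6), $\operatorname{Lip}(Dv)\le C\eta(\|v\|_\infty+\operatorname{Lip}(v))$. The expectation in the lemma is $m_k=E_fv_k(X_1)$, where $v_k=(T-D)^k1$.

We claim that $\operatorname{Lip}(v_k)\le m_k/(2|\Lambda|)$, which is clear for $k=0$. If it holds for $k$, then $m_k/2\le v_k\le3m_k/2$. Stationarity gives $m_{k+1}=m_k-E_fDv_k(X_1)$, so

$$(1-C\eta)m_k\le m_{k+1}\le\Big(1-\frac12\int U\,d\Pi_f\Big)m_k.$$

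Also $\operatorname{Lip}(v_{k+1})\le(\varrho+C\eta)m_k/(2|\Lambda|)$. The induction therefore closes if $\varrho+C\eta\le1-C\eta$. For small $\eta$ we have $U\ge\eta(g-f)^2/2$, and the lemma follows.

Next we count codes. The derivatives of order at most $d$ are uniformly bounded on $\mathbf F$, so a root has boundedly many possible labels. By Taylor's formula, so does a child once the labels of its parent are given. There are at most $2^k$ forests with $k$ nodes, and hence at most $C^k$ codes of size $k$. Taylor's formula also shows that two links with the same code differ by at most $C|I|^s$ on each leaf.

The parent of a heavy cell is heavy. Take the roots with $y\le C\log n$, split exactly the heavy cells, and label the nodes using $f$. Each leaf has $\Pi_f(Q)|I|^{2s}\le1/n$, and the omitted values of $y$ have probability at most $1/n$. The representative $g^*$ of this code thus satisfies

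$$\operatorname{size}(g^*)+n\|g^*-f\|_f^2\le C(N_n(f)+\log n). \tag{8}$$

Let $\varepsilon_t=Y_t-X_t$ and $\Gamma(g)=\sum_t(\Delta_t^2-2\varepsilon_t\Delta_t)$. This differs from the sum in (5) by a term free of $g$. By (6), $E(e^{v\varepsilon_t}\mid\text{past})\le e^{Cv^2}$ for small $|v|$. For a small fixed $\eta$, it follows that $E\exp(4\eta\sum\varepsilon_t\Delta_t-\eta\sum\Delta_t^2)\le1$. The Cauchy–Schwarz inequality, (4) and Lemma 3.1 give

$$Ee^{-\eta\Gamma(g)}\le\big(Ee^{-\eta\sum\Delta_t^2}\big)^{1/2}\le e^{-cn\|g-f\|_f^2}.$$

Choose $A$ so that $\sum_ge^{-\eta A\operatorname{size}(g)}\le1$. Summing over codes and using the definition of $\hat f$, we obtain

$$E\exp\{cn\|\hat f-f\|_f^2-\eta\Gamma(g^*)-\eta A\operatorname{size}(g^*)\}\le1.$$

By (4), $E\Gamma(g^*)\le C(1+n\|g^*-f\|_f^2)$. Jensen's inequality and (8) now give the risk bound.

Finally, for a given $y$, generation $j$ has at most $\min\{2^j,CnP(Y_t=y)2^{-2sj}\}$ heavy cells. The sum over $j$ is at most $C(nP(Y_t=y))^{1/(2s+1)}$. Summing over $y$ with (6) completes the proof. □

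For $0<q\le1$ put

$$\Psi(q)=\max_{x\in\Lambda}\log\sum_yp_x(y)^q.$$

For a word $w\in\mathcal Y^k$, let $\bar P(w)$ be the supremum over $x$ of the probability that $(Y_1,\dots,Y_k)=w$ given $X_1=x$.

**Lemma 3.2.** *Under A1, $\sum_{w\in\mathcal Y^k}\bar P(w)^q\le C_qe^{k\Psi(q)}$ for all $k$ and all $f\in\mathbf F$.*

*Proof.* The first $i-1$ letters confine $X_i$ to an interval $J$ of length at most $|\Lambda|L^{i-1}$. By (6) and the subadditivity of $u^q$,

$$\sum_y\sup_{x\in J}p_x(y)^q\le e^{\Psi(q)}\big(1+C_qL^{q(i-1)}\big).$$

Sum over the letters from the last to the first. The product of the correction factors is bounded. □

Call a cell *regular* for $f$ if $\Pi_f(5Q)\le10\,\Pi_f(Q)$. Let $R_n(f_0)$ be the minimax risk over the neighbourhood $\{f\in\mathbf F:\|f_0-f\|_f^2\le N_n(f_0)/n\}$. Clearly $R_n\ge R_n(f_0)$.

**Theorem 3.2.** *Assume A1 and A2, and let $f_0$ be interior. The following hold for large $n$, with constants that may depend on $f_0$.*

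*(i) If a generation with interval length $h\le\log^{-2}n$ has $N'$ cells that are heavy and regular for $f_0$, then $R_n(f_0)\ge c(N'-C\log^2n)/n$.*

*(ii) If $N_n(f_0)\ge\log^5n$, then $R_n(f_0)\ge cN_n(f_0)/(n\log^2n)$.*

*Proof.* Write $P_0$ and $\Pi_0$ for the stationary laws under $f_0$. Put $\tau=n^{-4}$ and $k=\lceil C_0\log n\rceil$, with $C_0$ so large that $\varrho^k$ and $\sup_x\sum_{y>k}p_x(y)$ are at most $n^{-8}$. The cells in (i) have $\Pi_0(Q)>1/n$.

*Step 1: few cells are revisited quickly.* For $Q=I\times\{y\}$ let

$$r_Q=\sum_{i=1}^k\sup_{x\in5I\cap\Lambda}P_0(X_i\in I\mid X_0=x,Y_0=y).$$

Fix $y$ and the responses $Y_1,\dots,Y_{i-1}$. The map $X_0\mapsto X_i$ is then an $L$-contraction. It can send a point of $5I$ into $I$ only if $I$ lies within $Ch$ of its fixed point, and there are boundedly many such $I$. Lemma 3.2 with $q=1$ gives $\sum_Ir_{I\times\{y\}}\le Ck$. So at most $C\log^2n$ heavy cells of this generation have $r_Q>1/20$.

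Discard these cells. Number the intervals from left to right, and keep the residue class modulo 3 with the most remaining heavy regular cells. We get a family $\mathcal C$ of at least $(N'-C\log^2n)/3$ cells, which we may assume nonempty, and the sets $3Q$ do not overlap.

Let $E_Q$ be the event that $(X_0,Y_0)\in Q$ and $(X_t,Y_t)\notin5Q$ for $-k\le t<0$. For $Q\in\mathcal C$,

$$P_0(E_Q)\ge\Pi_0(Q)-r_Q\Pi_0(5Q)\ge\Pi_0(Q)/2. \tag{9}$$

*Step 2: the hypotheses.* Let $0\le\varphi_Q\le1$ be rescaled copies of one smooth bump, equal to one on $2Q$ and zero outside $3Q$. For a small constant $\epsilon$, put $\gamma_Q=\epsilon(n\Pi_0(Q))^{-1/2}\le\epsilon h^s$. Extend $f_0$ to the left of $\Lambda$ by its Taylor polynomial of degree $d$. For $\omega\in\{0,1\}^{\mathcal C}$ and $0\le\xi\le\tau$, define

$$f_\omega=f_0+\sum_Q\omega_Q\gamma_Q\varphi_Q,\qquad f_\omega^\xi(x,y)=f_\omega(x-\xi,y)+\xi.$$

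The sum of bumps has supremum, Lipschitz constant and Hölder constant at most $C\epsilon$. Hence all $f_\omega^\xi$ belong to $\mathbf F$ and take values in one compact subset of the interior of $\Lambda$. Also $\|f_\omega^\xi-f_\omega^{\xi'}\|_\infty\le2|\xi-\xi'|$.

*Step 3: comparison of the designs.* Call $(X_{-k},Y_{-k},\dots,Y_0)$ a path. Let $\tilde P_\omega$ be its law under the link $f_\omega$ when $X_{-k}$ has the stationary law of $f_0$. Let $\tilde\Pi_\omega$ be the corresponding law of $(X_0+\xi,Y_0)$, with $\xi$ independent and uniform on $[0,\tau]$.

Along a fixed path, the states computed from $f_0$ and $f_\omega$ differ by at most $\epsilon h/(1-L)\le h/4$. Suppose all responses on the path are at most $k$, which fails with probability less than $n^{-3}$ under either law. Then the log-likelihood ratio between $\tilde P_\omega$ and $P_0$ is at most $C\epsilon hk^2\le\log2$ in absolute value.

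Let $f=f_\omega^\xi$. By (3), its stationary process can be coupled with $\tilde P_\omega$ so that, outside an event of probability $C\tau/h$, the states at time 0 are within $h/4$ and the responses at time 0 agree. Therefore

$$\Pi_f(3Q)\le2\Pi_0(5Q)+Cn^{-3}\le21\,\Pi_0(Q). \tag{10}$$

In particular $\|f-f_0\|_f^2\le42\epsilon^2|\mathcal C|/n+8\tau^2$, so $f$ lies in the required neighbourhood.

Now let $\omega$ and $\omega'$ differ only at $Q$. On a path in $E_Q$, the $f_\omega$-process avoids $3Q$ before time 0. The links $f_\omega$ and $f_{\omega'}$ thus give this path the same states and the same probability, and $(X_0+\xi,Y_0)\in2Q$. By (9), the minimum of the two measures satisfies

$$(\tilde\Pi_\omega\wedge\tilde\Pi_{\omega'})(2Q)\ge\Pi_0(Q)/5. \tag{11}$$

*Step 4: averaging over $\xi$ removes the singularity.* Let $\bar\Pi_\omega=\tau^{-1}\int_0^\tau\Pi_{f_\omega^\xi}\,d\xi$. We show that, in total variation,

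$$\|\bar\Pi_\omega-\tilde\Pi_\omega\|\le Cn^{-3}. \tag{12}$$

Along a fixed infinite past, the state of $f_\omega^\xi$ is that of $f_\omega$ plus $\xi$. Let $x_i$ be obtained by running $f_\omega$ through $Y_{-i},\dots,Y_{-1}$ from a fixed starting value. Let $\mu_i$ be the law of $(x_i+\xi,Y_0)$ when $\xi$ is uniform and the responses are stationary under $f_\omega^\xi$. Then $\mu_i\to\bar\Pi_\omega$ weakly, and $|x_{i+1}-x_i|\le CL^i$.

Let $P^\xi(w)$ be the stationary probability of a word $w$ of length $i+2$. By (3),

$$\sum_w|P^\xi(w)-P^{\xi'}(w)|\le Ci|\xi-\xi'|.$$

So the functions $F_w(\xi)=\tau^{-1}1_{[0,\tau]}(\xi)P^\xi(w)$ have total variations whose sum is at most $Ci/\tau$. Translating a function by $\delta$ changes it in $L^1$ by at most $|\delta|$ times its variation. Hence

$$\|\mu_{i+1}-\mu_i\|\le\sum_w\int|F_w(v-x_{i+1})-F_w(v-x_i)|\,dv\le CiL^i/\tau.$$

Summing over $i\ge k$ gives $\|\bar\Pi_\omega-\mu_k\|\le CkL^k/\tau$.

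In $\mu_k$ we make three replacements. Replacing $P^\xi$ by $P^0$ costs $Ck\tau$ and makes $\xi$ independent of the responses. Replacing $x_k$ by the stationary state costs $CL^k/\tau$. Replacing the stationary process by $\tilde P_\omega$ costs $C\varrho^k/\tau$, by (3). This proves (12).

*Step 5: Assouad's argument.* We may assume that the estimator $\tilde f$ takes values in $\Lambda$. By (3), the laws of the data under $f_\omega^\xi$ and $f_\omega$ are within $Cn\tau$ in total variation. Averaging the risk over $\omega$ and $\xi$ and using (12), we find that the maximal risk is at least

$$2^{-|\mathcal C|}\sum_\omega\sum_{Q\in\mathcal C}E_{f_\omega}\int_{2Q}(\tilde f-f_\omega)^2d\tilde\Pi_\omega-Cn^{-3}.$$

Pair the vectors $\omega,\omega'$ that differ only at $Q$. By (7) and (10), their data laws have bounded divergence. The minimum of these laws thus has mass at least $c$ ([15], Lemma 2.6). On $2Q$ we have $(\tilde f-f_\omega)^2+(\tilde f-f_{\omega'})^2\ge\gamma_Q^2/2$. By (11), the two terms of the pair add up to at least $c\gamma_Q^2\Pi_0(Q)=c\epsilon^2/n$. This proves (i).

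For (ii), the generations with $h>\log^{-2}n$ contain at most $C\log^3n$ heavy cells. Some other generation therefore contains at least $cN_n(f_0)/\log n$. If a heavy cell is not regular, one of its four nearest neighbours has more than twice its mass. Moving repeatedly to such a neighbour, we reach a heavy regular cell in at most $\log_2n$ steps. Each cell is reached from $O(\log n)$ others. Thus $N'\ge cN_n(f_0)/\log^2n$, and (i) applies. □

We turn to the main result. Let $H(\nu)=-\sum\nu\log\nu$, and put $H=H(p_*)$ and $\chi=\log(1/L)$. Let $q_0\in(0,1)$ be the unique root of $\Psi(q)=2s\chi q$, and define

$$\kappa(q)=\frac{q}{1+2sq-\Psi(q)/\chi},\qquad\kappa_*=\min_{q_0\le q\le1}\kappa(q). \tag{13}$$

**Theorem 3.3.** *Assume A1–A3.*

*(i) $R_n=n^{-(1-\kappa_*)+o(1)}$, and $\hat f$ attains this exponent.*

*(ii) $1-\kappa_*=2s/(2s+1)$ if $H\ge\chi$, and $1-\kappa_*>2s/(2s+1)$ if $H<\chi$.*

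*(iii) If $H>\chi$ and $\mathcal Y$ has at least three points, then $R_n\asymp n^{-2s/(2s+1)}$.*

*Proof. Upper bound.* Fix $q\in[q_0,1]$ and a generation $j$, with length $h=2^{-j}|\Lambda|$. Let $k=\lceil j\log2/\chi\rceil$. A word $(Y_{t-k},\dots,Y_t)$ confines $(X_t,Y_t)$ to at most three cells of this generation. Lemma 3.2 gives $\sum_Q\Pi_f(Q)^q\le Ch^{-\Psi(q)/\chi}$. So the generation has at most

$$C\min\{h^{-1}\log n,\ n^qh^{2sq-\Psi(q)/\chi}\}$$

heavy cells. The last exponent of $h$ is nonnegative. Use the first bound if $h\ge n^{-\kappa(q)}$ and the second otherwise. This gives $N_n(f)\le Cn^{\kappa(q)}\log^2n$ for all $f\in\mathbf F$. By Theorem 3.1, the maximal risk of $\hat f$ is at most $Cn^{\kappa_*-1}\log^2n$.

*Lower bound.* We need links under which different typical histories lead to different states. Let $\nu$ be a law on $\{0,\dots,K\}$, and let $\ell\in(0,1)$ be a rational number whose reduced denominator exceeds $K$. Put $\chi_\ell=\log(1/\ell)$ and $z(w)=\sum_{i<k}\ell^iw_i$ for $w=(w_0,\dots,w_{k-1})$. In the rest of this proof, words list the most recent letter first.

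**Lemma 3.3.** *Suppose $H(\nu)<\chi_\ell$ and $\epsilon>0$. There are $c>0$ and, for large $k$, sets $G_k$ of words of length $k$ such that:*

*(a) $\nu^k(G_k)\ge1-e^{-ck}$;*

*(b) $|\log\nu^k(w)+kH(\nu)|\le\epsilon k$ for $w\in G_k$;*

*(c) any interval of length $\ell^k$ contains $z(w)$ for at most $2e^{2\epsilon k}$ words $w\in G_k$.*

To see this, note that the values $z(w)$ are distinct by the rational root theorem. Clearing denominators shows that they are $c_0^k$-separated for some $c_0>0$. Let $\mu$ be the law of $\sum_{i\ge0}\ell^iV_i$, with $V_i$ independent of law $\nu$. Under this exponential separation, Shmerkin ([13], Theorem 6.2) proves that for each $q>1$,

$$\liminf_{h\to0}\frac{\log\sum_J\mu(J)^q}{(q-1)\log h}=\min\Big\{1,\frac{H_q(\nu)}{\chi_\ell}\Big\},\qquad H_q(\nu)=\frac{\log\sum_y\nu(y)^q}{1-q},$$

where $J$ runs over a grid of mesh $h$.

Choose $q>1$ with $H_q(\nu)>H(\nu)-\epsilon/2$, and take $h=\ell^k$. Truncating the series after $k$ terms moves it by at most $Ch$. Hence the law $\mu_k$ of $z(w)$ satisfies $\sum_J\mu_k(J)^q\le e^{-k(q-1)H_q(\nu)+o(k)}$. By Markov's inequality, the intervals with $\mu_k(J)>e^{-k(H(\nu)-\epsilon)}$ have exponentially small total mass. So do the words violating (b), by Hoeffding's inequality. Removing both kinds of words leaves at most $e^{2\epsilon k}$ words in each grid interval. This proves the lemma.

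Now let $\nu$ be supported in $\mathcal Y\cap[0,K]$ with $H(\nu)>0$, and put $\mathcal E(\nu)=-\sum\nu\log p_*$. Take $\ell$ as above with $\chi_\ell>\max\{H(\nu),\chi\}$, and a small $\epsilon>0$. Consider

$$f_0(x,y)=x_0+\ell(x-x_0)+\delta\min(y,K).$$

Choose $x_0$ in the interior of $\Lambda$ close to $x_*$, and then $\delta$ small. The link $f_0$ is interior. Since $x_*>0$, its stationary state satisfies $p_{X_t}(y)\ge e^{-\epsilon}p_*(y)$ for $y\le K$.

By (a), (b) and the law of large numbers, at least $\frac12e^{k(H(\nu)-\epsilon)}$ words of $G_k$ have $\prod_ip_*(w_i)\ge e^{-k(\mathcal E(\nu)+\epsilon)}$. Take the generation with $\ell^k\le h<2\ell^k$. Each such word, followed by the response 0, gives mass at least $ce^{-k(\mathcal E(\nu)+2\epsilon)}$ to some cell within $C\ell^k$ of $x_0+\delta z(w)$. By (c), we obtain at least $ce^{k(H(\nu)-3\epsilon)}$ distinct cells. For large $n$ they are heavy if

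$$k=\lfloor\log n/(\mathcal E(\nu)+2s\chi_\ell+3\epsilon)\rfloor.$$

Apply Theorem 3.2(ii), and then let $\epsilon\downarrow0$ and $\chi_\ell\downarrow\max\{H(\nu),\chi\}$. This yields

$$\liminf_{n\to\infty}\frac{\log(nR_n)}{\log n}\ge\frac{H(\nu)}{\mathcal E(\nu)+2s\max\{H(\nu),\chi\}}. \tag{14}$$

By truncation and (6), this also holds for $\nu_q=p_*^q/e^{\Psi(q)}$. For this law, $\mathcal E(\nu_q)=-\Psi'(q)$ and $H(\nu_q)=\Psi(q)-q\Psi'(q)$. There are three regimes.

1. If $H\ge\chi$, take $q=1$. The right side of (14) is $1/(2s+1)=\kappa(1)$.
2. If $H<\chi<H(\nu_{q_0})$, take $q\in(q_0,1)$ with $H(\nu_q)=\chi$. Then $\mathcal E(\nu_q)=(\chi-\Psi(q))/q$, and the right side is $\kappa(q)$.
3. If $H(\nu_{q_0})\le\chi$, take $q=q_0$. Then $H(\nu_q)=q_0(2s\chi+\mathcal E(\nu_q))$, and the right side is $q_0=\kappa(q_0)$.

In each case the bound is at least $\kappa_*$. Together with the upper bound, this proves (i) and shows that the chosen $q$ attains the minimum in (13). The derivative of $1/\kappa(q)$ at $q=1$ is $H/\chi-1$, which is negative if $H<\chi$. This proves (ii).

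*Exact order.* For (iii), we construct an interior link whose stationary law is not singular. Choose $K\ge2$ so that the law $\nu$ of $V=\min(Y,K)$ under $p_*$ has $H(\nu)>\chi$. Let $V'=\min(V,1)$ and $V''=\max(V,1)$, with laws $\nu'$ and $\nu''$. Together they determine $V$. Each has smaller entropy than $V$, because $V$ takes the values 0, 1 and at least one other. We can therefore choose $\ell$ as before, $\epsilon>0$ and $\zeta\in(1,2)$ with

$$\max\{\chi,H(\nu'),H(\nu'')\}<\chi_\ell,\qquad\zeta\chi_\ell\le H(\nu)-6\epsilon.$$

A word $w$ in the values of $V$ has images $w'$ and $w''$. Put $Z(w)=(z(w'),z(w''))\in\mathbb R^2$. Call a word of length $j$ *good* if its images lie in the sets of Lemma 3.3 for $\nu'$ and $\nu''$, and $\nu^j(w)\le e^{-j(H(\nu)-\epsilon)}$. For some $c_1\in(0,\epsilon]$ and all large $j$, the other words have $\nu^j$-mass at most $e^{-2c_1j}$.

For $b\in(0,\delta)^2$ consider the links

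$$f_b(x,y)=x_0+\ell(x-x_0)+b_1V'(y)+b_2V''(y).$$

Choose $x_0$ and $\delta$ so that these links are interior and the conditional probabilities of $V_t$ lie between $e^{-c_1}\nu$ and $e^{c_1}\nu$. We require this both for the stationary process and for the process started at $x_0$. The last $j$ letters then fail to be good with probability at most $e^{-c_1j}$.

Let $G$ be the event that $(V_{-1},\dots,V_{-j})$ is good for all $j\ge j_0$. For $j_0$ large, the stationary measure $\sigma_b=P(X_0-x_0\in\cdot\,,\,G)$ has mass at least $1/2$ for every $b$.

Fix a large frequency $|v|$ and let $k=\lceil C_1\log|v|\rceil$. Let $\mathcal W$ be the set of words of length $k$ whose initial segments of lengths $j_0,\dots,k$ are good. Let $W_b$ be the law of $(V_{-1},\dots,V_{-k})$ when the process starts from $x_0$ at time $-2k$. Dropping the conditions with $j>k$, truncating the state, and using (3), we get for large $C_1$

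$$\hat\sigma_b(v)=\sum_{w\in\mathcal W}W_b(w)e^{iv\langle b,Z(w)\rangle}+O(1/|v|). \tag{15}$$

A disc of radius $C\ell^j$ contains $Z(w)$ for at most $C'e^{4\epsilon j}$ good words of length $j$. Each has probability at most $e^{-j(H(\nu)-2\epsilon)}$. Hence, for all $z_0\in\mathbb R^2$,

$$W_b\{w\in\mathcal W:|Z(w)-z_0|\le r\}\le Cr^\zeta\qquad(r\ge\ell^k). \tag{16}$$

Moreover, $W_b(w)$ is a sum of products of $2k$ conditional probabilities. These factors are bounded below and have bounded first and second derivatives in $b$, since the states are affine in $b$ with bounded coefficients. So the derivatives of $W_b(w)$ of order $i\le2$ are at most $Ck^iW_b(w)$ in absolute value.

Let $\psi\ge0$ be a nonzero smooth function with compact support in $(0,\delta)^2$. Expand the squared modulus of the sum in (15), multiply by $\psi$, and integrate each term by parts twice in $b$. Combining this with the trivial bound, and then using (16), gives

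$$\int\psi(b)|\hat\sigma_b(v)|^2db\le C\int_{(0,\delta)^2}\sum_{w,\bar w\in\mathcal W}W_b(w)W_b(\bar w)\min\Big\{1,\frac{k^2}{v^2|Z(w)-Z(\bar w)|^2}\Big\}db+\frac C{v^2}\le C\Big(\frac{\log|v|}{|v|}\Big)^\zeta.$$

This is integrable at infinity because $\zeta>1$. By the theorems of Fubini and Plancherel, some $\sigma_b$ has a density.

For this $b$, the measure $\Pi_{f_b}(\cdot\times\{0\})$ has a nonzero absolutely continuous part. By Lebesgue's differentiation theorem, every sufficiently fine generation has at least $c/h$ regular cells of mass at least $ch$. They are heavy for a suitable $h\asymp n^{-1/(2s+1)}$. Theorem 3.2(i) gives $R_n\ge cn^{-2s/(2s+1)}$, and Theorem 3.1 gives the matching upper bound. □

Finally we consider uniform consistency of the fitted conditional mean, the criterion studied in [11]. For binary responses, let $\mu_f(\mathbf y)$ be the state that follows the infinite past $\mathbf y$. The norm below is the supremum over all pasts.

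**Theorem 3.4.** *Assume A2, with Bernoulli responses, $s=1$ and $\Lambda=[\alpha,1-\alpha]$, where $0<\alpha<1/2$. Put*

$$r_n=\Big(\frac{\log\log n}{n}\Big)^{\chi/(2\chi+\log(1/\alpha))}.$$

*There are an estimator $\hat\mu$ and constants $c,C$ such that*

$$\sup_{f\in\mathbf F}P_f(\|\hat\mu-\mu_f\|_\infty>Cr_n)\to0,\qquad\liminf_{n\to\infty}\inf_{\tilde\mu}\sup_{f\in\mathbf F}P_f(\|\tilde\mu-\mu_f\|_\infty>cr_n)\ge\frac12.$$

*Proof.* Let $k=\lceil\log(1/r_n)/\chi\rceil+k_1$ for a fixed $k_1\ge0$. Then $L^k\asymp r_n$. Also $n\alpha^kL^{2k}\asymp(\alpha L^2)^{k_1}\log k$, where for large $n$ the constants do not depend on $k_1$.

If $\mathbf y$ ends with the word $w$ of length $k$, let $\hat\mu(\mathbf y)$ be the proportion of ones among the observations that follow $w$. This is the local constant likelihood fit. The conditional means of those observations are within $L^k$ of $\mu_f(\mathbf y)$.

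Run $f$ through $w$ from the state $\alpha$. Let $j(w)$ count the steps at which the likelier letter occurs, with ties resolved in favour of 1. Exactly $\binom kj$ words have $j(w)=j$. Changing the starting state changes the $i$-th state by at most $L^{i-1}$. So from any state, $w$ has probability at least $\underline P(w)=c\alpha^k(2\alpha)^{-j(w)}$.

Split the times into residue classes modulo $k$. Within each class, the number of occurrences of $w$ dominates a binomial variable. Since $n\alpha^k\ge n^c$, Chernoff's bound shows that every $w$ occurs at least $n\underline P(w)/2$ times, with probability tending to one uniformly in $f$.

The errors $Y_t-X_t$ that follow $w$ are bounded martingale differences. By Hoeffding's exponential supermartingale, the probability that there are at least $m$ of them and that their average exceeds $A_1r_n$ in absolute value is at most $2\exp(-2mA_1^2r_n^2)$. With $m=n\underline P(w)/2$, the sum of these bounds over $w$ is at most

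$$2\sum_{j\ge0}k^j\exp\{-cA_1^2(2\alpha)^{-j}\log k\}.$$

This tends to zero for large $A_1$, which proves the upper bound.

For the lower bound, put $\ell=\min(L,1-L)/2$, $\delta=\min(L',1-2\alpha)$ and $J=[\alpha,\alpha+\delta]$. On $J$ define

$$f_0(x,1)=\alpha+L(x-\alpha),\qquad f_0(x,0)=\alpha+\delta-\ell(\alpha+\delta-x),$$

and extend both maps as constants to the right. They map $J$ onto disjoint subintervals. Let $w_1,\dots,w_k$ be the words of length $k$ with exactly one zero. They map $J$ onto disjoint intervals $J_i$ of length $\delta\ell L^{k-1}$. Obtain $f_i\in\mathbf F$ by adding to $f_0(\cdot,0)$ the tent function on $J_i$ with slopes $\pm\ell/2$.

The modified map is increasing and is unchanged outside the interior of $J_i$. Hence the images of $J$ under words of length at most $k$ are unchanged. Under $f_i$, therefore, $X_t\in J_i$ only if the last $k$ responses form $w_i$. A run of $m$ ones has probability at most $\prod_{j<m}(\alpha+\delta L^j)\le C\alpha^m$, so this event has probability at most $C\alpha^k$. By (7), for large $k_1$ and then large $n$,

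$$\mathrm{KL}(P_{f_i}^n,P_{f_0}^n)\le C(1+n\alpha^kL^{2k})\le\tfrac14\log k.$$

Consider the past consisting of infinitely many ones, then a zero, then $w_i$. Under $f_i$ it leads to a state $x\in J_i$ at distance at least $cL^k$ from both endpoints. For $i'\ne i$,

$$cL^k\le|f_i(x,0)-f_{i'}(x,0)|\le(1+L)\|\mu_{f_i}-\mu_{f_{i'}}\|_\infty.$$

Fano's inequality for these $k$ hypotheses completes the proof. □

## 4. EXAMPLES

### 4.1 Binary responses

Let $\Lambda=[\alpha,1-\alpha]$. Then $\Psi(q)=(1-q)\log2$, and Theorem 3.3 gives

$$R_n=n^{-2s/(2s+D)+o(1)},\qquad D=\min\Big\{1,\frac{\log2}{\log(1/L)}\Big\}.$$

In the worst case, the state behaves like a continuous covariate when $L\ge1/2$, and like a covariate of fractional dimension $D$ otherwise. For $s=2$, the smoothness associated with local linear fitting, $L=1/4$ gives the exponent $8/9$ instead of $4/5$.

The uniform rate in Theorem 3.4 is governed by the least likely histories instead. Its exponent exceeds the classical $1/3$ when $L<\alpha$, and falls below it when $L>\alpha$. The hardest alternatives sit at about $\log n$ places, which explains the iterated logarithm.

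### 4.2 Poisson responses

Let $\Lambda=[0,M]$ and $s=1$, the setting of Wechsung and Neumann [16]. Here $H$ is the entropy of the Poisson law with mean $M$.

If $L>e^{-H}$, their conjecture holds. The minimax risk has exact order $n^{-2/3}$, so the factor $\log^2n$ in their bound can be removed. If $L=e^{-H}$, the exponent is still $2/3$. If $L<e^{-H}$, the conjecture fails by a power of $n$.

For $M=1$ we have $H\approx1.305$ and $e^{-H}\approx0.271$. Formula (13) gives the following rounded values, one from each regime.

| $L$ | minimising $q$ | exponent $1-\kappa_*$ |
|---|---|---|
| at least $e^{-H}$ | $1$ | $2/3$ |
| $0.194$ | $1/2$ | $0.677$ |
| $0.074$ | $1/4$ | $0.750$ |

The exponent tends to one as $L\to0$. As $M\to\infty$, the threshold $e^{-H}$ behaves like $(2\pi eM)^{-1/2}$. Discreteness thus affects the minimax exponent mainly for low counts or short memory.

## 5. CONCLUSION

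For contractive first-order observation-driven models with bounded means and a most dispersed response distribution, we have found the minimax exponent under squared loss. It agrees with the exponent for a continuous covariate exactly when the entropy of the responses can keep up with the rate of forgetting. One estimator attains it in all three regimes, with no mixing or density assumption on the state.

The factors $n^{o(1)}$ remain undetermined outside the case of Theorem 3.3(iii). The uniform rate is established only for binary responses and $s=1$. The estimator (5) is a theoretical construction, and an efficient algorithm with the same guarantee would be of practical interest.
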